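# Exact and efficient inference for closed-form quantile families

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverting a CDF confidence band through a quantile function gives finite-sample valid confidence sets, however irregular the family is. We determine how small valid sets can be in every family whose quantile function has a closed form, meaning that it is definable in an o-minimal structure. We assume only identifiability and Hölder continuity of each CDF. First we classify the possible irregularities. Outside a parameter set of lower dimension, the local experiment converges to a product of a Gaussian shift and finitely many Poisson or fractional Brownian shift experiments. We then refine band inversion into a confidence region and into intervals for individual parameters. Both have coverage at least $1-\alpha$ for every sample size and every parameter value. Outside a set of lower dimension they attain the exact local asymptotic minimax constants, for expected volume and for the interval score respectively, without knowing the rate or the type of singularity. For the Tukey Lambda distribution there is no exceptional parameter value.

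## 1 Introduction

Any increasing function on $(0,1)$ can serve as a quantile function. This freedom has produced many flexible models, including the Tukey Lambda, generalized Lambda (Freimer et al., 1988), g-and-h, Johnson and metalog families. A short formula for the quantile function can hide a very irregular density, however. The support may move with the parameter, and the density may have jumps, zeros, poles or cusps whose order also depends on the parameter.

Chattopadhyay, Sarkar and Kuchibhotla (2025), henceforth CSK, avoid these difficulties by inverting a distribution-free CDF band through the quantile function. Their sets are valid in finite samples. They leave open how large the sets are, and whether the size follows the parameter-dependent rate. Two broader questions lie behind this one. Which irregularities can a closed-form quantile function produce? Does finite-sample validity in such a family cost any efficiency?

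The classical theory starts from an assumed form of singularity. Cusps go back to Prakasa Rao (1968), the logarithmic boundary case to Woodroofe (1972), and power singularities to Ibragimov and Has'minskii (1981); see also Janssen and Mason (1990). Additional regular parameters are treated by Smith (1985) and Ghosal and Samanta (1995). For jumps, Hirano and Porter (2003) and Chernozhukov and Hong (2004) prove efficiency of Bayes procedures, and Shimizu and Otsu (2024) construct optimal tests. The guarantees in these works are asymptotic. Le Cam (1986) shows that limit experiments are almost everywhere shift invariant when they exist, but does not identify them. Among finite-sample methods, universal inference (Wasserman et al., 2020) is general but is not efficient even in regular models. Martin and Lin (2016) treat uniform families, and Derumigny et al. (2025) treat means and linear regression.

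We answer both questions without assuming any form of singularity. We prove that the classical list of limit experiments is complete for closed-form families, outside a set of lower dimension. We then prove that finite-sample validity costs nothing asymptotically, even for one parameter in the presence of nuisance parameters with other rates. The band of CSK is essential to the construction. It confines the parameter to a set on which the model is uniformly close to a single shift experiment. The construction also borrows the level sets of Pratt (1961) and the treatment of nuisance parameters of Berger and Boos (1994).

**Organization.** Section 2 gives the construction and the general theorems. Section 3 applies them to the Tukey Lambda and generalized Lambda distributions. Section 4 concludes, and the proofs are in the Appendix.

## 2 Inference framework

Let $X_1,\dots,X_n$ be i.i.d. with quantile function $Q_\theta$ and CDF $F_\theta$, where $\theta$ ranges over an open set $\Theta\subseteq\mathbb R^d$.

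An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^p$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its only subsets of the line are finite unions of points and intervals. A function is definable if its graph is. Fix such a structure in which $\exp$ is definable. The family *has a closed form* if $\Theta$ and $(u,\theta)\mapsto Q_\theta(u)$ are definable.

By Speissegger (1999), one such structure contains every function built from real constants, arithmetic, $\exp$, $\arctan$ and the normal CDF by finitely many compositions, inversions and case distinctions. All the families named in the introduction therefore have a closed form.

**Throughout, the family has a closed form and each $F_\theta$ is Hölder continuous**, with an exponent that may depend on $\theta$. Then $F_\theta$ has a definable density $f_\theta$. Write $s_\theta=\sqrt{f_\theta}$ and $p_\theta=\prod_i f_\theta(X_i)$. The symbol $\|\cdot\|$ is the $L^2(\mathbb R)$ norm, $|\cdot|$ is the maximum norm, and $\tau_tw=w(\cdot-t)$.

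**Construction of the Confidence Set.** Let $\alpha_n=\alpha/(n+1)$, and invert the DKW band at that level:
$$B_n=\Big\{\theta:\ \|\widehat F_n-F_\theta\|_\infty\le\sqrt{\log(2/\alpha_n)/(2n)}\Big\}.$$
Normalize the likelihood on this set:
$$\pi_n(\theta)=\frac{p_\theta\,\mathbf 1\{\theta\in B_n\}}{\int_{B_n}p_\vartheta\,d\vartheta},$$
with $\pi_n\equiv0$ if the denominator is $0$ or $\infty$. For a measurable real parameter of interest $\psi$, put
$$U_n(\theta)=\int\mathbf 1\{\psi(\vartheta)\le\psi(\theta)\}\,\pi_n(\vartheta)\,d\vartheta.$$

Let $\alpha'=\alpha-\alpha_n$. Under $\mathbb P_\theta$, let $c_n(\theta)$ be the $\alpha'$-quantile of $\pi_n(\theta)$, and let $\ell_n(\theta),u_n(\theta)$ be the $\alpha'/2$ and $1-\alpha'/2$ quantiles of $U_n(\theta)$. Define
$$\widehat{\mathrm{CR}}_n=\{\theta\in B_n:\ \pi_n(\theta)\ge c_n(\theta)\},$$
$$\widehat{\mathrm{CI}}_n=\operatorname{conv}\{\psi(\theta):\ \theta\in B_n,\ \ell_n(\theta)\le U_n(\theta)\le u_n(\theta)\}.$$
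Neither definition refers to a rate or to a singularity.

**Coverage Guarantee.** The DKW inequality (Massart, 1990) gives $\mathbb P_\theta(\theta\notin B_n)\le\alpha_n$. A union bound then gives, for every $n$ and every $\theta\in\Theta$,
$$\mathbb P_\theta(\theta\in\widehat{\mathrm{CR}}_n)\ge1-\alpha,\qquad \mathbb P_\theta(\psi(\theta)\in\widehat{\mathrm{CI}}_n)\ge1-\alpha .$$

### 2.1 Ordinary parameter values

Call $\theta_0$ *ordinary* if, on some neighbourhood $N$, there are definable $C^1$ functions $a_1<\dots<a_m$ (possibly none) and constants $y_0,c>0$ with the following properties. The $a_j$ are more than $3y_0$ apart, and:

- **(O1)** For each $j$ and each sign, $g(y,\theta)=f_\theta(a_j(\theta)\pm y)$ either vanishes on $(0,y_0)\times N$, or is positive and $C^1$ there with
$$|\nabla_\theta\log g|\le G^{-1/4},\qquad G(y,\theta)=\int_0^yg(t,\theta)\,dt.$$
- **(O2)** The map $\theta\mapsto r_{0,\theta}=\big(1-\sum_j\tau_{a_j(\theta)}\zeta\big)s_\theta$ is $C^1$ into $L^2$. Here $\zeta$ is a definable $C^1$ cutoff with values in $[0,1]$, supported in $(-y_0,y_0)$ and equal to $1$ near $0$.
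- **(O3)** On $N$, the $F_\theta$ are uniformly Hölder, and every subfamily of the gradients $\nabla a_j$ has constant rank.
- **(O4)** $\|F_\theta-F_{\theta'}\|_\infty\ge c\min\{|\theta-\theta'|,1\}$ for all $\theta'\in N$ and $\theta\in\Theta$.

In words, the family is regular apart from the motion of finitely many points. The first theorem shows that these conditions need not be assumed.

**Theorem 2.1.** *If $\theta\mapsto F_\theta$ is one-to-one, then every parameter value outside a definable set of dimension less than $d$ is ordinary. For $d=1$ the exceptional set is finite.*

The proof is in Appendix A.2.

**Remark 2.1.** By (O4), DKW inversion at a fixed level has diameter $O_P(n^{-1/2})$ at every ordinary point. So neither heavy tails nor any other feature of a closed form can slow the rate on an open set.

**Remark 2.2.** Analyticity cannot replace the closed form. The location family with density proportional to $(2+\sin x^3)/(1+x^2)$ has no singular point, yet its Fisher information is infinite everywhere. The statement is also special to univariate data. If $X\sim N(0,1)$ and $Y\mid X\sim N(\theta,e^{-X^2})$, the joint density is smooth and has a closed form, and the information is again infinite.

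### 2.2 The possible limit experiments

Fix an ordinary $\theta_0$, and put
$$r_{j,\theta}(y)=\zeta(y)\,s_\theta(a_j(\theta)+y),\qquad r_j=r_{j,\theta_0},\qquad\omega_j(t)=\|\tau_tr_j-r_j\|.$$
Call $a_j$ *active* if $r_j$ is not in the Sobolev space $H^1$, that is, if the Fisher information for its location is infinite.

**Lemma 2.1.** *For each active point, $\omega_j^2$ is regularly varying at $0$ with an index $\gamma_j\in(0,2]$. Choose $\delta_{n,j}\downarrow0$ with $4n\,\omega_j(\delta_{n,j})^2\to1$. Then $\delta_{n,j}=n^{-1/\gamma_j+o(1)}$ and $\delta_{n,j}=o(n^{-1/2})$. All ratios $\delta_{n,j}/\delta_{n,j'}$ converge in $[0,\infty]$.*

The proof is in Appendix A.3.

Relabel the active points so that $\delta_{n,j}=O(\delta_{n,j'})$ for $j<j'$. Go through them in this order, and keep a point if its gradient at $\theta_0$ is outside the span of those already kept. Call the kept points $a_{j_1},\dots,a_{j_k}$.

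A $C^1$ chart $\eta$ at $\theta_0$ is *adapted* if $(\eta_1,\dots,\eta_i)$ is a $C^1$ function of $(a_{j_1},\dots,a_{j_i})$ for each $i\le k$. Set $\rho_{n,i}=\delta_{n,j_i}$ for $i\le k$, and $\rho_{n,i}=n^{-1/2}$ for $i>k$. Define
$$\theta\oplus h=\eta^{-1}\big(\eta(\theta)+(\rho_{n,i}h_i)_{i\le d}\big),\qquad \Delta_n=|\det\nabla\eta(\theta_0)|^{-1}\prod_i\rho_{n,i}.$$

By the constant rank condition, an active $a_j$ depends only on the $\eta_i$ with $j_i\le j$. Hence, as $\theta\to\theta_0$ and $n\to\infty$,
$$\{a_j(\theta\oplus h)-a_j(\theta)\}/\delta_{n,j}\to L_jh$$
for a linear form $L_j$, which may be zero.

Two kinds of experiment, each indexed by $t\in\mathbb R$, will appear.

- **Poisson type**, $0<\gamma<2$. One observes a Poisson process with intensity $\tau_t\Lambda$. Here $\Lambda(z)=c_\pm|z|^{\gamma-1}$ for $\pm z>0$, with $c_\pm\ge0$ and $\Lambda$ not constant.
- **Fractional Brownian type**, $1\le\gamma\le2$. The likelihood ratio is $\exp\{W(t)-|t|^\gamma/2\}$, where $W$ is fractional Brownian motion with Hurst index $\gamma/2$. For $\gamma=2$ this is the experiment $N(t,1)$.

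Let $\beta_n=\sqrt{\log n/n}$, the order of the radius of $B_n$.

**Theorem 2.2.** *Let $\theta_0$ be ordinary and let $|\theta_n-\theta_0|=O(\beta_n)$. Under $\mathbb P_{\theta_n}$, the finite-dimensional distributions of $Z_n(h)=p_{\theta_n\oplus h}/p_{\theta_n}$ converge to those of*
$$Z(h)=\exp\{\bar h^\top Y-\tfrac12\bar h^\top\mathcal I\bar h\}\prod_{j\ \mathrm{active}}Z_j(L_jh),\qquad\bar h=(h_{k+1},\dots,h_d).$$
*The factors are independent, and the limit does not depend on the sequence $\theta_n$. The matrix $\mathcal I$ is the Fisher information of the submodel with the active points held fixed. It is nonsingular, and $Y\sim N(0,\mathcal I)$. Each $Z_j$ is the likelihood ratio process of a Poisson or fractional Brownian experiment with index $\gamma_j$.*

*Moreover, $V=\int Z(h)\,dh$ is positive and finite almost surely, and $\Delta_n\pi_n(\theta_n)\Rightarrow1/V$. The density induced by $\pi_n$ on $h$ converges in law in $L^1(\mathbb R^d)$ to $\pi=Z/V$.*

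The proof is in Appendix A.4.

**Remark 2.3.** Every type occurs in a closed-form location family. A density equal to $c_\pm|x|^{\gamma-1}$ near $0$ gives the Poisson type. The densities $1+|x|^{(\gamma-1)/2}$ and $\log(1/|x|)$ give the fractional Brownian type, with $\gamma>1$ and $\gamma=1$ respectively.

### 2.3 Optimal intervals and regions

Given normalized losses $\mathcal L_n$, define the *local risk* of a procedure at $\theta_0$ in the usual way:
$$\mathcal R=\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{|h|\le M}\mathbb E_{\theta_0\oplus h}\min\{\mathcal L_n,M\}.$$
For intervals we use the interval score (Gneiting and Raftery, 2007),
$$\mathsf S([l,u],t)=(u-l)+\tfrac2\alpha\operatorname{dist}(t,[l,u]).$$
Write $z$ for the $1-\alpha/2$ normal quantile.

**Theorem 2.3.** *Let $\theta_0$ be ordinary, and let $\psi$ be the coordinate $\eta_i$ of an adapted chart. Let $q_p$ be the $p$-quantile of $h_i$ under $\pi$.*

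1. *If $|\theta_n-\theta_0|=O(\beta_n)$, then under $\mathbb P_{\theta_n}$ the coverage tends to $1-\alpha$, and*
$$\big(\widehat{\mathrm{CI}}_n-\psi(\theta_n)\big)/\rho_{n,i}\Rightarrow[q_{\alpha/2},\,q_{1-\alpha/2}].$$
2. *For the loss $\mathsf S/\rho_{n,i}$, the local risk of $\widehat{\mathrm{CI}}_n$ is $\mathbb E\,\mathsf S([q_{\alpha/2},q_{1-\alpha/2}],0)<\infty$. No sequence of interval estimators, valid or not, has smaller local risk.*
3. *If $i>k$, the width is $(2z+o_P(1))\sigma_\psi/\sqrt n$. Here $\sigma_\psi^2$ is the Cramér–Rao bound for $\psi$ when the active points are known.*

**Remark 2.4.** The condition on $\psi$ is mild. If $\psi$ is $C^1$ and $\nabla\psi(\theta_0)$ is outside the span of the active gradients, then $\psi$ can serve as $\eta_d$.

Otherwise, suppose that $\nabla\psi(\theta_0)\ne0$ and that the rank condition in (O3) persists when $\psi$ is added to the $a_j$. Let $i$ be the first index for which $\nabla\psi$ lies in the span of $\nabla a_{j_1},\dots,\nabla a_{j_i}$. Then $\psi$ can serve as $\eta_i$. So Theorem 2.3 applies, outside a set of dimension less than $d$, to every definable $\psi$ that is constant on no open set.

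**Theorem 2.4.** *Let $\theta_0$ be ordinary, and let $F_V^{-1}$ be the quantile function of $V$. For the loss $\operatorname{vol}(\cdot)/\Delta_n$, the local risk of $\widehat{\mathrm{CR}}_n$ is*
$$v_\alpha=\int_0^{1-\alpha}F_V^{-1}(p)\,dp.$$
*No sequence of level $1-\alpha$ confidence sets has smaller local risk.*

Both proofs are in Appendix A.5.

## 3 Application

For the two families studied by CSK, the conditions (O1)–(O4) can be checked directly. The results then also cover the parameter values at which the rate changes.

### 3.1 Tukey Lambda Distribution

Here $Q_\lambda(u)=\{u^\lambda-(1-u)^\lambda\}/\lambda$, extended by continuity to $\lambda=0$. Let $v_\alpha(\gamma)$ be the constant of Theorem 2.4 for the Poisson experiment with $\Lambda(x)=\gamma x^{\gamma-1}\mathbf 1\{x>0\}$.

**Theorem 3.1.** *Every $\lambda\in\mathbb R$ is ordinary. The optimal expected length $v_\alpha\Delta_n$, which $\widehat{\mathrm{CR}}_n$ attains, is asymptotically as follows.*

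| Parameter | Limit experiment | Optimal length |
|---|---|---|
| $\lambda<1/2$ | Gaussian shift | $2z/\sqrt{n\,\mathcal I(\lambda)}$ |
| $\lambda=1/2$ | Gaussian shift | $z/\sqrt{2n\log n}$ |
| $1/2<\lambda<1$ | Poisson, $\gamma=1/\lambda$ | $\lambda\,v_\alpha(1/\lambda)\,(2n)^{-\lambda}$ |
| $\lambda=1$ | Poisson, $\gamma=1$ | $\log(1/\alpha)/n$ |
| $\lambda>1$ | Poisson, $\gamma=1$ | $\lambda^2\log(1/\alpha)/(2n)$ |

The proof is in Appendix A.6. In particular, the Cauchy-like case $\lambda=-1$ is regular.

### 3.2 Generalized Lambda Distribution

Here, with $\lambda_2>0$,
$$Q(u)=\lambda_1+\frac1{\lambda_2}\Big[\frac{u^{\lambda_3}-1}{\lambda_3}-\frac{(1-u)^{\lambda_4}-1}{\lambda_4}\Big].$$

**Theorem 3.2.** *Every parameter value at which $\lambda_3$ and $\lambda_4$ are not both positive integers is ordinary. The left endpoint is active exactly when $\lambda_3\ge1/2$, and the right endpoint exactly when $\lambda_4\ge1/2$. There are no other active points.*

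The proof is in Appendix A.6. Some exclusion is necessary, since $(\lambda_3,\lambda_4)=(1,1)$ and $(2,2)$ both give uniform laws.

Part 3 of Theorem 2.3 now gives finite-sample valid intervals of efficient width for the shape parameters $\chi$ and $\xi$ used by CSK. It does the same for the median and the interquartile range, wherever their gradients are outside the span of the gradients of the active endpoints.

## 4 Conclusion

Outside a set of lower dimension, a closed-form quantile family is irregular only through finitely many moving points, and each contributes a limit experiment of classical type. A calibrated refinement of band inversion is valid everywhere and attains the optimal constants at every ordinary point.

The results have limits. On the exceptional set only coverage is proved. Joint regions for a proper subvector of the parameter are not treated. The critical values must be computed under each candidate parameter in $B_n$, so the method costs more than band inversion, and we have not studied it numerically.

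## A Appendix

### A.1 Standard tools

We use the following facts from van den Dries (1998).

- A definable function of one variable is piecewise $C^p$ and monotone, with a number of pieces bounded uniformly in any parameters. In particular, its one-sided limits exist in $[-\infty,\infty]$.
- Given finitely many definable sets and functions, space splits into finitely many $C^p$ cells, compatible with the sets, on which the functions are $C^p$.
- A definable subset of $\mathbb R^d$ with empty interior has dimension less than $d$ and is Lebesgue null. Definable maps do not increase dimension.
- A definable family of nonempty sets has a definable selection.

*Generic* means outside a definable set of dimension less than $d$.

From Bingham et al. (1987, Section 1.5) we use the uniform convergence theorem, Karamata's theorem and Potter's bounds. The last of these says that if $A$ is regularly varying at $0$ with index $\kappa$, then for every $\epsilon>0$,
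$$A(tx)/A(t)\le Cx^\kappa\max(x^\epsilon,x^{-\epsilon})$$
whenever $t$ and $tx$ are small.

Finally, finite experiments converge if their Hellinger transforms $\int\prod_l(dP_l)^{w_l}$ converge for all probability vectors $w$. Their likelihood ratios then converge in law (Strasser, 1985).

Below, $b,c,C$ are positive constants that may change from line to line.

### A.2 Proof of Theorem 2.1

The first step of the next lemma is a version of the familiar genericity of Whitney's condition (a).

**Lemma A.1.** *Let $G(y,\theta)$ be definable and $C^2$ for $\theta$ in an open set and $0<y<y_0(\theta)$. Suppose $g=\partial_yG>0$ and $G(0+,\theta)=0$. Then every generic $\theta$ has a neighbourhood on which $|\nabla_\theta\log g|\le G^{-1/4}$ for all $y$ below a fixed positive number.*

*Proof.* Write $\partial$ for one partial derivative in $\theta$, and let $\varphi=G^{1/4}$. The limit of $\partial\varphi$ as $y\downarrow0$ exists in $[-\infty,\infty]$ and is definable in $\theta$.

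Suppose the limit is positive on an open set. The definable sets $\{\theta:\partial\varphi\ge1/p\text{ on }(0,1/p)\}$, $p\in\mathbb N$, cover that open set, so one of them contains a box. Along a segment of length $t$ in this box, $\varphi(y,\cdot)$ increases by at least $t/p$ for all small $y$. This contradicts $\varphi(0+,\cdot)=0$. A negative limit is excluded in the same way.

Thus $\partial G/G^{3/4}=4\,\partial\varphi\to0$ for generic $\theta$. Both $\partial G$ and $G^{3/4}$ tend to $0$. The ratio of their $y$-derivatives is $\frac43G^{1/4}\partial\log g$, which is definable and so has a limit. By l'Hôpital's rule, that limit is $0$.

The required inequality therefore holds on an interval $(0,y_1(\theta))$, with $y_1$ positive and definable. At generic points $y_1$ is continuous, hence locally bounded below. ∎

*Proof of Theorem 2.1.* Take a $C^3$ cell decomposition of $\Theta\times\mathbb R$ adapted to $F$ and to $\{f>0\}$. Over each open cell of $\Theta$ there are $C^3$ functions $a_1<\dots<a_m$. On each strip that they bound, $F$ is $C^3$, and $f$ is either positive or identically zero. After refining, $F_\theta(a_j(\theta))$ is $C^3$ as well. By Pólya's theorem, $\theta\mapsto F_\theta$ is continuous in the supremum norm on the open cells.

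*Conditions (O1)–(O3).* Apply Lemma A.1 to $G=|F_\theta(a_j(\theta)\pm y)-F_\theta(a_j(\theta))|$ on each side where $f>0$. This gives (O1).

For unbounded tails, apply it to $G=F_\theta(-1/y)$ and to $G=1-F_\theta(1/y)$. The integral of $|\nabla s_\theta|^2$ over the corresponding tail is at most
$$\tfrac14\int_0^yG^{-1/2}\,dG=\tfrac12G(y,\theta)^{1/2}.$$
By Dini's theorem this tends to $0$ locally uniformly in $\theta$. On bounded sets, $r_{0,\theta}(x)$ is jointly $C^1$. Hence $\nabla r_{0,\theta}$ is continuous in $L^2$, which gives (O2).

Ranks are generically locally constant. The infimum of the real $p\ge1$ such that $|F_\theta(x)-F_\theta(x')|\le p|x-x'|^{1/p}$ for all $x,x'$ is finite and definable in $\theta$. It is therefore generically locally bounded. This gives (O3).

*Condition (O4), locally.* We claim that for generic $\theta$ the vectors $\nabla_\theta F_\theta(x)$, $x\notin\{a_j(\theta)\}$, span $\mathbb R^d$. Otherwise, definable selection gives a nonvanishing $C^1$ vector field on some open set that is orthogonal to all of them.

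Take an arc $\theta(t)$ of an integral curve on which each $a_j$ is constant or strictly monotone. For all but finitely many $x$, the function $t\mapsto F_{\theta(t)}(x)$ is continuous and has derivative zero off a finite set. So $F_{\theta(t)}$ is constant, contradicting identifiability.

Consequently, every open set contains an open set $W$ on which $\Psi(\theta)=(F_\theta(x_1),\dots,F_\theta(x_d))$ is a bi-Lipschitz diffeomorphism, for suitable $x_1,\dots,x_d$.

*Condition (O4), globally.* Regard $\Psi$ as a map on all of $\Theta$. Its graph has dimension $d$. Decompose the graph into cells, listing the image coordinates first. Off a set $E\subset\mathbb R^d$ of dimension less than $d$, the preimages under $\Psi$ are then locally given by finitely many continuous sections. Enlarge $E$ by the image of the non-open cells of $\Theta$.

Choose $\theta_0\in W$ with $\Psi(\theta_0)\notin E$, and suppose $F_{\theta_l}\to F_{\theta_0}$. Every subsequence of $\theta_l$ has a further subsequence lying on a single section. This subsequence converges to a point $\theta^*$ in an open cell. Then $F_{\theta^*}=F_{\theta_0}$, so $\theta^*=\theta_0$. Hence $\theta_l\to\theta_0$.

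Together with the local bound, this gives (O4) near $\theta_0$. The set of points near which (O4) holds is definable, and we have shown it to be dense. Its complement therefore has dimension less than $d$. ∎

### A.3 One singular point

Say that pairs $(S_n,D_n)$ satisfy the *Lindeberg condition* if $\|D_n\|$ is bounded and
$$\int|D_n|^2\,\mathbf 1\{|D_n|>\epsilon S_n\}\to0\quad\text{for every }\epsilon>0 .$$
The condition is preserved if either function is changed by $o(1)$ in $L^2$. It is also preserved if $S_n$ is multiplied by a factor tending uniformly to $1$.

**Lemma A.2.** *Let $r=r_j$ be active, and drop the index $j$. Then $\omega^2$ is regularly varying with an index $\gamma\in(0,2]$, and $\omega(t)/t\to\infty$ as $t\downarrow0$. For $t_n\to t$, put $S_n=\sqrt n\,r$ and $D_n=\sqrt n(\tau_{t_n\delta_n}r-r)$. One of the following holds for all such sequences.*

- **(P)** *$\gamma<2$. After the isometry $w\mapsto\sqrt{\delta_n}\,w(\delta_n\cdot)$, we have $S_n\to\sqrt\Lambda$ almost everywhere and $D_n\to\tau_t\sqrt\Lambda-\sqrt\Lambda$ in $L^2$, with $\Lambda$ of Poisson type.*
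- **(G)** *$\gamma\ge1$, and $(S_n,D_n)$ satisfies the Lindeberg condition.*

*Proof.* For small $t>0$ define
$$A(t)=t|r'(t)|+t|r'(-t)|+|r(t)-r(-t)|.$$
This function is definable. It is positive near $0$, since otherwise $r$ would be constant near $0$. Let $\kappa=\lim tA'(t)/A(t)$.

If $\kappa>1/2$, then $r$ has no jump and $r'\in L^2$, so $r$ is not active. In the other direction, $r$ and $r'$ are monotone on each side near $0$. Hölder continuity of $F_{\theta_0}$ therefore gives $A(t)\le Ct^{(b-1)/2}$. Hence $-1/2<\kappa\le1/2$, and $A$ is regularly varying with index $\kappa$. Put $\gamma=2\kappa+1$.

The limits
$$\mu_\pm=\lim\frac{\pm t\,r'(\pm t)}{A(t)},\qquad\mu_0=\lim\frac{r(t)-r(-t)}{A(t)}$$
exist, and their absolute values sum to $1$.

*The case $\kappa<1/2$.* Let $\phi_t(x)=\{r(tx)-r(t)\}/A(t)$. Integrating $r'$ shows that $\phi_t\to\phi$ pointwise off $0$, where
$$\phi(x)=\mu_+\int_1^xv^{\kappa-1}dv\quad(x>0),\qquad\phi(x)=-\mu_0+\mu_-\int_1^{|x|}v^{\kappa-1}dv\quad(x<0).$$
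The function $\phi$ is not constant.

Fix $\epsilon<1/2-|\kappa|$ and a small $y_1$, and let $h$ be bounded. By Potter's bounds, $|\tau_h\phi_t-\phi_t|$ is at most $C(1+|x|^{\kappa-\epsilon}+|x-h|^{\kappa-\epsilon})$ for bounded $x$. For large $|x|\le y_1/t$ it is at most $C|x|^{\kappa+\epsilon-1}$. Both bounds are square integrable on their ranges. The region $|x|>y_1/t$ contributes $O(t/A(t)^2)=o(1)$ to the squared norm.

Thus $\tau_{h_t}\phi_t-\phi_t\to\tau_h\phi-\phi$ in $L^2$ whenever $h_t\to h$. In particular,
$$\omega(t)^2\sim C_\phi\,tA(t)^2,\qquad C_\phi=\|\tau_1\phi-\phi\|^2>0 .$$

Let $K=\lim r(t)/A(t)\in[0,\infty]$.

If $K<\infty$, then $r(tx)/A(t)\to\phi(x)+K$. This limit is nonnegative and not constant. It is homogeneous of degree $\kappa$ because $A$ is regularly varying. So (P) holds with $\Lambda=(\phi+K)^2/(4C_\phi)$.

If $K=\infty$, the rescaled $S_n$ tend to $\infty$ almost everywhere, while the rescaled $D_n$ converge in $L^2$. This gives the Lindeberg condition. Also $\kappa\ge0$ in this case, since for $\kappa<0$ Karamata's theorem gives $r(t)\le C+\int_t^{y_1}A(v)\,dv/v=O(A(t))$. So (G) holds.

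*The case $\kappa=1/2$.* Now $r$ is absolutely continuous. Since it is active,
$$J(t)=\int_{|y|>t}r'(y)^2\,dy\to\infty .$$
If $\mu_+=\mu_-=0$, integrating $r'$ from $0$ would give $\mu_0=0$, which is impossible. So $-J'(t)\sim(\mu_+^2+\mu_-^2)A(t)^2/t^2$. By Karamata's theorem, $J$ is slowly varying and $A(t)^2/t=o(J(t))$.

We claim that, uniformly for bounded $h$,
$$\tau_{ht}r-r=-ht\,r'\,\mathbf 1\{|y|>t\}+o\big(t\sqrt{J(t)}\big)\quad\text{in }L^2.\tag{A.1}$$
On $|y|\le Mt$, both displayed functions have squared norm $O(tA(t)^2)=o(t^2J(t))$. On $|y|\ge y_1$, both have squared norm $O(t^2)$. In between, the uniform convergence theorem gives
$$|r'(y-v)-r'(y)|\le\epsilon A(|y|)/|y|\qquad\text{for }|v|\le|h|t,$$
once $M$ is large and $y_1$ is small. This proves (A.1), and hence $\omega(t)^2\sim t^2J(t)$.

It remains to check the Lindeberg condition for the leading term of (A.1). A side with $\mu_\pm=0$ contributes $o(J)$ to $J$. On a side with $\mu_\pm\ne0$ we have $|r(y)-r(0)|\sim2|yr'(y)|$, so $|yr'(y)|\le Cr(y)$ near $0$. On that side, the set $\{\delta_n|r'|>\epsilon r\}$ lies in $\{|y|\le C\delta_n/\epsilon\}\cup\{|y|\ge y_1\}$. This set contributes $o(J(\delta_n))$ to $J(\delta_n)$. So (G) holds.

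In both cases, the formula for $\omega$ gives $\omega(t)/t\to\infty$. ∎

*Proof of Lemma 2.1.* Only the convergence of the ratios remains. The ratio $\omega_j/\omega_{j'}$ has a limit in $[0,\infty]$. This is clear if the indices differ. If they are equal and less than $2$, the ratio is asymptotic to a definable function. If both equal $2$, apply l'Hôpital's rule to $J_j/J_{j'}$. Regular variation with a positive index transfers the limit to the scales $\delta_{n,j}$. ∎

### A.4 Proof of Theorem 2.2

Let $N_n$ be the ball of radius $C_0\beta_n$ about $\theta_0$, where $C_0$ is any sufficiently large fixed constant.

**Lemma A.3.** *There is $\dot s\in L^2(\mathbb R)^d$ such that, in $L^2$ and uniformly over $\theta,\theta'\in N_n$,*
$$s_\theta-s_{\theta'}=(\theta-\theta')^\top\dot s+\sum_{j\ \mathrm{active}}\big(\tau_{a_j(\theta)}-\tau_{a_j(\theta')}\big)r_j+o\big(|\theta-\theta'|+n^{-1/2}\big).\tag{A.2}$$
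*Moreover, for $j\ge1$ and $\theta\in N_n$,*
$$\sqrt n\,r_{j,\theta}=(1+o(1))\sqrt n\,r_j+e_n,\tag{A.3}$$
*where the factor tends to $1$ uniformly and $\|e_n\|\to0$.*

*Proof.* By (O1) and (O3), for every interval $I$,
$$\int_I|\nabla_\theta r_{j,\theta}|^2\le C\,\mathbb P_\theta(X_1\in a_j(\theta)+I)^{1/2}\le C|I|^b .$$
Since $r_{j,\theta}(y)$ is jointly $C^1$ away from $y=0$, it follows that $\theta\mapsto r_{j,\theta}$ is $C^1$ into $L^2$.

Each component of $\nabla_\theta r_{j,\theta}$ is definable. It is therefore a signed sum of a bounded number of pieces $w\ge0$ with disjoint supports, each monotone on an interval and zero elsewhere. For such a piece,
$$\|\tau_tw-w\|^2\le\int|\tau_tw^2-w^2|\le2\sup_{|I|=|t|}\int_Iw^2 .$$
Consequently $\|(\tau_t-1)\nabla_\theta r_{j,\theta}\|\le C|t|^b$ near $\theta_0$.

Now write
$$s_\theta-s_{\theta'}=(r_{0,\theta}-r_{0,\theta'})+\sum_j\tau_{a_j(\theta)}(r_{j,\theta}-r_{j,\theta'})+\sum_j\big(\tau_{a_j(\theta)}-\tau_{a_j(\theta')}\big)r_{j,\theta'} .$$
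The first two terms equal a fixed linear function of $\theta-\theta'$, up to $o(|\theta-\theta'|)$. This follows from the $C^1$ property and the strong continuity of translations.

In the last sum, replacing $r_{j,\theta'}$ by $r_j$ costs at most $C|\theta'-\theta_0|\,|\theta-\theta'|^b$. This is $O(\beta_n^{1+b})=o(n^{-1/2})$. For inactive $j$ we have $r_j\in H^1$, so the resulting term is also linear up to $o(|\theta-\theta'|)$. This proves (A.2).

Integrating (O1) gives $|\nabla_\theta G|\le\frac43G^{3/4}$. So $G^{1/4}$ is Lipschitz in $\theta$, uniformly in $y$. Where $G(y,\theta_0)\ge n^{-3/2}$, (O1) therefore gives
$$|\log g(y,\theta)-\log g(y,\theta_0)|\le C\beta_nn^{3/8}\to0 .$$
The remaining values of $y$ carry mass $O(n^{-3/2})$ under both parameters. This proves (A.3). ∎

*Proof of Theorem 2.2.*

*Step 1: finite-dimensional distributions.* Fix finitely many points $h_l$ and weights $w_l$. Put
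$$S_n=\sqrt n\,s_{\theta_n},\qquad D_{n,l}=\sqrt n\,(s_{\theta_n\oplus h_l}-s_{\theta_n}),\qquad\Gamma(x)=\sum_lw_lx_l^2-\prod_lx_l^{2w_l}.$$
The Hellinger transform of the $n$-sample experiment is $\big(1-n^{-1}\int\Gamma(S_n+D_n)\big)^n$. Homogeneity and a Taylor expansion give $0\le\Gamma(S+D)\le C|D|^2$, and
$$\Gamma(S+D)=\sum_{l,l'}w_lw_{l'}(D_l-D_{l'})^2+o(|D|^2)\quad\text{as }|D|/S\to0.\tag{A.4}$$
Under the Lindeberg condition, the remainder in (A.4) integrates to $o(1)$.

Each $r_j$ is Lipschitz away from $0$, and $\sqrt n\,\delta_{n,j}\to0$. We can therefore choose windows about the active points $a_j(\theta_n)$, shrinking slowly, such that the $j$th term of (A.2) is $o(n^{-1/2})$ outside its own window.

Outside the windows, $D_{n,l}\to v(h_l)^\top\dot s$ in $L^2$, where $v(h)=\sum_{i>k}h_i\,\partial\theta/\partial\eta_i$. The function $v(h)^\top\dot s$ vanishes almost everywhere on $\{s_{\theta_0}=0\}$. Indeed, (A.2) with $\theta'=\theta_0$, used for both $h$ and $-h$, shows that it is nonnegative and nonpositive there. On $\{s_{\theta_0}>0\}$ we have $S_n\to\infty$ locally in measure. So the Lindeberg condition holds outside the windows.

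Define $\mathcal I$ by $\bar h^\top\mathcal I\bar h=4\|v(h)^\top\dot s\|^2$. The outside region then contributes, in the limit,
$$\tfrac14\sum_{l,l'}w_lw_{l'}(\bar h_l-\bar h_{l'})^\top\mathcal I(\bar h_l-\bar h_{l'}).$$
This is minus the logarithm of the Hellinger transform of the Gaussian shift. Moving only $\bar h$ keeps the active points fixed. So (A.2), (O4) and $\|F_\theta-F_{\theta'}\|_\infty\le\|s_\theta-s_{\theta'}\|$ show that $\mathcal I$ is nonsingular.

Inside the $j$th window, (A.2) and (A.3) reduce $(S_n,D_{n,l})$ to the pairs of Lemma A.2, with $t=L_jh_l$.

- In case (P), dominated convergence with the bound $C|D_n|^2$ gives the contribution $\int\Gamma\big((\tau_{L_jh_l}\sqrt\Lambda)_l\big)$. This is minus the log Hellinger transform of the Poisson experiment.
- In case (G), (A.4) and regular variation give $\frac14\sum_{l,l'} w_lw_{l'}|L_jh_l-L_jh_{l'}|^{\gamma_j}$. This is minus the log Hellinger transform of the fractional Brownian experiment.

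The contributions add, so the limit is the product experiment.

*Step 2: distances.* Let $\theta=\theta_n\oplus h$ and $\theta'=\theta_n\oplus h'$ lie in $N_n$. Write
$$H_n(h,h')=\sqrt n\,\|s_\theta-s_{\theta'}\|,\qquad t_j=\{a_j(\theta)-a_j(\theta')\}/\delta_{n,j}.$$
The terms of the sum in (A.2) have disjoint supports. Hence (A.2) and (O4) show that, up to an additive $o(1)$,
$$H_n(h,h')\asymp\sqrt n\,|\theta-\theta'|+\sum_{j\ \mathrm{active}}\sqrt n\,\omega_j(t_j\delta_{n,j}).$$
Because the chart is adapted, $|h-h'|\asymp\sqrt n|\theta-\theta'|+\sum_j|t_j|$. Potter's bounds now give
$$H_n(h,h')\le C|h-h'|^b+o(1)\ \ \text{if }|h-h'|\le1,\qquad H_n(h,h')\ge c|h-h'|^b-C.\tag{A.5}$$

*Step 3: tails.* Set $Z_n(h)=0$ when $\theta_n\oplus h\notin N_n$. Consider a unit cube at distance $R$ from the origin. By (A.5), its densities lie in a Hellinger ball whose distance from $f_{\theta_n}$ is at least $(cR^b-C)_+/\sqrt n$.

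Hellinger balls are convex. So the mixture over the cube has all its successive predictive densities in that ball. Conditioning on one observation at a time, as in Walker (2004), gives
$$\mathbb E\Big(\int_{\rm cube}Z_n\Big)^{1/2}\le\exp\{-\tfrac12(cR^b-C)_+^2\}.$$
Summing over cubes,
$$\mathbb E\Big(\int_{|h|>R}Z_n\Big)^{1/2}\le Ce^{-cR^{2b}}.\tag{A.6}$$

*Step 4: convergence in $L^1$.* We have $\mathbb E|Z_n(h)-Z_n(h')|\le2H_n(h,h')$. By (A.5), $Z_n$ is approximated in mean on every box by step functions on a fixed fine grid. The same is true of $Z$. Step 1 and (A.6) therefore give $Z_n\Rightarrow Z$ in $L^1(\mathbb R^d)$, and (A.6) also holds for $Z$.

Since $\mathbb E|Z(h)-1|\le C|h|^b$, Markov's inequality on a cube of volume $2\epsilon$ at the origin gives
$$\mathbb P(V<\epsilon)\le C\epsilon^{b/d}.\tag{A.7}$$
Thus $0<V<\infty$ almost surely.

With probability tending to one, $\theta_n\in B_n$, and then (O4) gives $B_n\subseteq N_n$. Also, for $h$ in any fixed box, $\|\widehat F_n-F_{\theta_n\oplus h}\|_\infty=O_P(n^{-1/2})$ uniformly. So $B_n$ contains the image of that box with probability tending to one. Finally, the Jacobian of $h\mapsto\theta_n\oplus h$ is $\Delta_n(1+o(1))$ uniformly on $N_n$. The assertions about $\pi_n$ follow. ∎

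### A.5 Proofs of Theorems 2.3 and 2.4

Let $(P_h)$ be the limit experiment, with jointly measurable densities $\bar p_h$, so that $\pi(h)=\bar p_h/\int\bar p_g\,dg$. Its Hellinger transforms depend only on differences of parameters. Hence the law of $\pi(\cdot+h)$ under $P_h$ does not depend on $h$.

Using $\pi(h)\bar p_0=\pi(0)\bar p_h$, we obtain, for any measurable $\Psi\ge0$,
$$\begin{aligned}\mathbb E\int\Psi(\pi(\cdot+h))\,\pi(h)\,dh&=\int\mathbb E_h\big[\Psi(\pi(\cdot+h))\,\pi(0)\big]\,dh\\&=\int\mathbb E\big[\Psi(\pi)\,\pi(-h)\big]\,dh=\mathbb E\,\Psi(\pi).\end{aligned}\tag{A.8}$$
Since $\pi(0)=1/V$, a special case is
$$\mathbb E\int_{\pi>0}\varphi(1/\pi(h))\,dh=\mathbb E[V\varphi(V)].\tag{A.9}$$

A factor $Z_j(t)$ vanishes only if it is of Poisson type, one of $c_\pm$ is zero, and $t$ has passed the first point of the process. So $\{Z>0\}$ is, up to a null set, an open convex polyhedron containing the origin. In particular, $p\mapsto q_p$ is continuous on $(0,1)$.

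*Proof of Theorem 2.3.* Let $U=\int_{h_i\le0}\pi$. Taking $\Psi=\mathbf 1\{U\le u\}$ in (A.8) gives $\mathbb P(U\le u)=u$. By Theorem 2.2, $U_n(\theta_n)\Rightarrow U$ along every sequence $\theta_n\in N_n$. Therefore $\ell_n\to\alpha/2$ and $u_n\to1-\alpha/2$ *uniformly on $N_n$*.

Fix $\epsilon>0$. For large $n$, on the event $B_n\subseteq N_n$, the interval $\widehat{\mathrm{CI}}_n$ lies between the equal-tailed intervals for $\psi$ under $\pi_n$ with masses $1-\alpha-\epsilon$ and $1-\alpha+\epsilon$. Theorem 2.2 and the continuity of $q_p$ give the stated weak limit. The coverage tends to $\mathbb P(\alpha/2\le U\le1-\alpha/2)=1-\alpha$. This proves part 1.

If $i>k$, the marginal of $h_i$ under $\pi$ is normal with variance $\sigma_\psi^2$. This proves part 3.

For part 2, let $T\le\infty$ and define
$$\varrho_T(\pi)=\inf_{l\le u}\int\min\{\mathsf S([l,u],h_i),T\}\,\pi(h)\,dh .$$
For $T=\infty$, the infimum is attained at $[q_{\alpha/2},q_{1-\alpha/2}]$. By part 1 and (A.8), the local risk of $\widehat{\mathrm{CI}}_n$ is
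$$\mathbb E\,\mathsf S([q_{\alpha/2},q_{1-\alpha/2}],0)=\mathbb E\varrho_\infty(\pi)\le\tfrac2\alpha\,\mathbb E\int|h|\,\pi(h)\,dh .$$
This is finite. Indeed,
$$\mathbb E\int_{|h|>R}\pi\le\mathbb P(V<\epsilon)+\epsilon^{-1/2}\,\mathbb E\Big(\int_{|h|>R}Z\Big)^{1/2},$$
which is $O(R^{-2})$ by (A.6) and (A.7) with $\epsilon=R^{-2d/b}$.

For the lower bound, put the uniform prior on $|h|\le M$, and fix $T\le M$. The maximal risk of any interval is at least the Bayes risk. That is the prior average of the expected value of $\varrho_T$ at the posterior.

Under $\theta_0\oplus h$, the posterior recentred at $h$ converges in law to $\pi$ conditioned on the shifted box. The functional $\varrho_T$ is shift invariant and $T$-Lipschitz in $L^1$. Restricting the average to $|h|\le M-R$ and using Fatou's lemma bounds the limiting risk below by
$$(1-R/M)^d\Big(\mathbb E\varrho_T(\pi)-2T\,\mathbb E\int_{|h|>R}\pi\Big).$$
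Let $M$, then $R$, then $T$ tend to infinity. Since the score diverges when an endpoint does, $\varrho_T(\pi)\uparrow\varrho_\infty(\pi)$. This proves part 2. ∎

**Lemma A.4.** *The law of $V$ has no atoms.*

*Proof.* Discard the factors with $L_j=0$. Suppose first that some remaining factor is Gaussian, fractional Brownian, or Poisson with $\gamma\ne1$.

For almost every $h$, the logarithm of that factor has no atoms on the event that the factor is positive. In the Poisson case this is because it is infinitely divisible with infinite Lévy measure (Sato, 1999, Theorem 27.4). By independence, $\mathbb P(Z(h)=1)=0$ for almost every $h$.

Changing measure to $P_h$ gives $\mathbb P(Z(h)=Z(h')>0)=0$ for almost every pair $(h,h')$. So almost surely every positive level set of $\pi$ is null. Then (A.9) gives $\mathbb P(V=v)=0$ for all $v>0$.

In the remaining case, every factor is Poisson with $\gamma=1$. Adding a point $x>0$ to the $j$th process changes $V$ by
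$$(c_-/c_+-1)\int_{L_jh>x}Z .$$
Since $\{Z>0\}$ is convex, this integral is strictly decreasing in $x$ until it vanishes. The case $x<0$ is symmetric. So for a given configuration, at most two values of $x$ change $V$ from a different value to $v$.

The Mecke formula (Last and Penrose, 2017, Theorem 4.1) now shows that, almost surely on $\{V=v\}$, no point changes $V$ when it is deleted. But consider the almost surely unique point whose hyperplane $\{L_jh=x\}$ is nearest to the origin. After it is deleted, $Z$ is positive on a ball that crosses this hyperplane, so the deletion does change $V$. Hence $\mathbb P(V=v)=0$. ∎

*Proof of Theorem 2.4.* Let $v^*$ be the largest number with $\mathbb P(V\le v^*)=1-\alpha$, and let $v>v^*$. By Theorem 2.2, $\Delta_nc_n(\theta)\ge1/v$ for all $\theta\in N_n$ once $n$ is large. So with probability tending to one, $\widehat{\mathrm{CR}}_n\subseteq\{\Delta_n\pi_n\ge1/v\}$.

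On probability densities, the functional $\pi\mapsto\operatorname{vol}\{\pi\ge1/v\}$ is bounded and upper semicontinuous in $L^1$. Theorem 2.2 and (A.9) therefore bound the local risk by
$$\mathbb E\operatorname{vol}\{\pi\ge1/v\}=\mathbb E[V\,\mathbf 1\{V\le v\}].$$
As $v\downarrow v^*$, this tends to $v_\alpha$ by Lemma A.4.

For the lower bound we use Pratt's argument. Let $C_n$ be any level $1-\alpha$ confidence set, and write $E_h=\{\theta_0\oplus h\in C_n\}$. By Fubini's theorem,
$$\int_{|g|\le M}\mathbb E_{\theta_0\oplus g}\operatorname{vol}\{h:|h|\le M,\ E_h\text{ occurs}\}\,dg\ \ge\int_{|h|\le M-R}\mathbb E_{\theta_0\oplus h}\big[\mathbf 1_{E_h}V_{n,R}(h)\big]\,dh,$$
where
$$V_{n,R}(h)=\int_{|g-h|\le R}\frac{p_{\theta_0\oplus g}}{p_{\theta_0\oplus h}}\,dg .$$
Under $\theta_0\oplus h$, the event $E_h$ has probability at least $1-\alpha$. The last expectation is thus at least the integral of the quantile function of $V_{n,R}(h)$ over $(0,1-\alpha)$.

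Also $V_{n,R}(h)\Rightarrow V_R=\int_{|g|\le R}Z$. By Fatou's lemma, the local risk is at least
$$(1-R/M)^d\int_0^{1-\alpha}F_{V_R}^{-1}(p)\,dp .$$
Let $M\to\infty$ and then $R\to\infty$. ∎

### A.6 Proofs of Theorems 3.1 and 3.2

The Tukey Lambda family is the subfamily $(0,1,\lambda,\lambda)$ of the generalized one, so we treat the two together. The quantile density
$$q=\partial_uQ=\{u^{\lambda_3-1}+(1-u)^{\lambda_4-1}\}/\lambda_2$$
is locally uniformly bounded below. The CDFs are therefore locally uniformly Lipschitz. By symmetry it suffices to study the left tail. For $u\le1/2$, locally uniformly in $\theta$,
$$|\nabla_\theta\log q|\le C\log(1/u),\qquad|\partial_u\log q|\le C/u .$$
At the point $x=Q(u)$, the score is
$$-\nabla_\theta\log q+(\partial_u\log q)\,\nabla_\theta Q/q.\tag{A.10}$$

*Conditions (O1)–(O3).* If $\lambda_3<1/4$, we assign no point $a_j$ to this tail. Since $|\nabla_\theta Q|\le C\max(1,u^{\lambda_3})\log^2(1/u)$, the score is $O(u^{-1/4}\log^2(1/u))$. Hence $\nabla_\theta s_\theta$ tends to zero at a finite endpoint, and its square has uniformly small integral over $\{F_\theta\le u\}$ as $u\downarrow0$. This gives (O2) for this tail.

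If $\lambda_3\ge1/4$, take $a_1=\lambda_1-1/(\lambda_2\lambda_3)$. The score of $g$ is (A.10) with $Q-a_1$ in place of $Q$. We have
$$|\nabla_\theta(Q-a_1)|\le C\{u^{\lambda_3}\log(1/u)+u\}\le Cuq\log(1/u).$$
Since $G=u$, this gives $|\nabla_\theta\log g|\le C\log(1/G)$, and (O1) follows.

The gradients of the two endpoints are independent in the generalized family, and are nonzero scalars in the Tukey family. So (O3) holds.

Near the endpoint, $r\asymp y^{(1/\lambda_3-1)/2}$ if $\lambda_3<1$, and $r$ has a jump if $\lambda_3\ge1$. The endpoint is therefore active exactly when $\lambda_3\ge1/2$.

*Condition (O4).* For the Tukey family, $Q_\lambda(3/4)=\int_{1/4}^{3/4}v^{\lambda-1}dv$ has a strictly negative derivative in $\lambda$ on all of $\mathbb R$. This gives (O4).

For the generalized family, $\partial Q/\partial\lambda_1=1$. The $u$-derivatives of the other three partial derivatives are nonzero multiples of
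$$q,\qquad u^{\lambda_3-1}\log u,\qquad(1-u)^{\lambda_4-1}\log(1-u).$$
These are linearly independent because of their logarithmic singularities. This gives the local part of (O4).

For the global part, suppose $F_{\theta_l}\to F_{\theta_0}$. The two power terms of $q_{\theta_l}$ are positive and bounded in $L^1_{\rm loc}(0,1)$. Along a subsequence they converge to $A_1u^{e_1}$ and $A_2(1-u)^{e_2}$, where $A_1,A_2\ge0$, and a coefficient is zero if its exponent diverges. With $\lambda_2,\lambda_3,\lambda_4$ denoting the values at $\theta_0$,
$$u^{\lambda_3-1}/\lambda_2-A_1u^{e_1}=A_2(1-u)^{e_2}-(1-u)^{\lambda_4-1}/\lambda_2 .$$
The right side is analytic at $0$, and the left side is analytic at $1$. If either $\lambda_3$ or $\lambda_4$ is not a positive integer, this forces both sides to vanish. The scale and shape parameters then converge to their values at $\theta_0$, and so does the location. This proves (O4), and with it Theorem 3.2.

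*The constants in Theorem 3.1.* For the experiment $N(t,1)$ we have $V=\sqrt{2\pi}\,e^{Y^2/2}$, so $v_\alpha=2z$. This gives the first row of the table.

For $\lambda>0$, both endpoints move inward at speed $\lambda^{-2}$ as $\lambda$ increases. Near each of them,
$$G(y)\sim(\lambda y)^{1/\lambda}\quad(\lambda<1),\qquad G(y)=y/2\quad(\lambda=1),\qquad G(y)\sim y\quad(\lambda>1).$$

At $\lambda=1/2$ we have $J(t)\sim\frac18\log(1/t)$, so $\delta_n^2\sim4/(n\log n)$. The two endpoints together carry information $2\cdot16/\delta_n^2\sim8n\log n$ about $\lambda$. This gives the second row.

For $\lambda>1/2$, the two Poisson factors merge into one. Its mean measure, in units of $\lambda$, is $2nG(x/\lambda^2)$ on $(0,x)$. Rescaling this to $x^\gamma$ gives the scales in the last three rows. Finally, for $\gamma=1$ we have $Z(t)=e^t\mathbf 1\{t<E\}$ with $E$ standard exponential. Hence $V=e^E$ and $v_\alpha(1)=\log(1/\alpha)$. ∎
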